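Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Resource allocation in a computer network whose users are heard only through their packets

**Abstract.** Stochastic price mechanisms for network utility maximization usually observe all users equally often. In a packet network a user is observed when it sends a packet, that is, with a frequency equal to its current rate. We determine, up to one logarithmic factor, how fast resources can be allocated under this rule. Let $\nu$ be the number of ones in the routing matrix and $R$ a bound on the norm of the optimal prices. If each packet shows its sender and the sender's rate, a primal-dual method reaches error $O(R\sqrt\nu\,\ln(2\nu)/T)$ in time $T$ for arbitrary concave utilities. Error $\Omega(R\sqrt\nu/T)$ is unavoidable for every routing matrix in which each route has at least two users, even for strongly concave utilities. Without the rate field the optimal order is $T^{-1/2}$. Bibl. 17.

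**Keywords:** resource allocation, network utility maximization, rate-proportional sampling, primal-dual methods, lower bounds.

## 1. Introduction

### 1.1. Motivation

In the model of Kelly, Maulloo and Tan [1], links set prices and each user chooses the rate that is best at the price of its route. Since a link never sees all its users at once, Rokhlin [2] proposed to update prices from one random reaction at a time. Vorontsova, Gasnikov, Dvurechensky, Ivanova and Pasechnyuk [3] analysed four methods for this problem. Their bounds are of order $\varepsilon^{-2}$ for the stochastic subgradient method, $m^2\ln(1/\varepsilon)$ for the ellipsoid method on $m$ links, and about $\varepsilon^{-1/2}$ for the fast gradient method and random gradient extrapolation [4]. The last two require strongly concave utilities.

The stochastic methods of [3] are motivated by packet arrivals, but they draw the user *uniformly*. Packets do not arrive that way. A user that sends half as much is heard half as often, and a user that has been priced out is not heard at all. We ask which of the above rates survive when users are heard only through their packets.

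The answer is that the time required is of order $\varepsilon^{-1}$, whether or not the utilities are strongly concave. The accelerated and logarithmic rates become impossible, while the rate $\varepsilon^{-2}$ can be improved with no smoothness assumption.

Pricing from measured traffic is classical [5]–[7], and queue-based prices give the rate $\varepsilon^{-2}$. The oracle bounds for decomposable problems in [8], and the accuracy certificates in [9], use exact answers at chosen points. In [10] the index of the sampled term is hidden, but sampling remains uniform. We know of no earlier method or lower bound of order $\varepsilon^{-1}$ for the packet oracle.

Several ingredients are borrowed. Rate labels in packets appear in [11]. Measuring large flows accurately and treating small ones separately is the principle of [12]. Refining a piecewise linear model of a separable function is the approach of [13], and progress from a constant-factor model is the idea behind [14]. We also use stochastic proximal steps [15] and accuracy certificates [16]. What is specific here is that we split each *demand curve*, rather than the set of users, into a part that can be read almost exactly and a part that is cheap to sample.

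### 1.2. Contents

Section 2 states the problem. Section 3 gives a distributed method that only counts packets and has error $O(T^{-1/2})$. Section 4 gives the main method, with error $O(T^{-1})$. Section 5 gives the matching lower bounds. The proofs of the lemmas and of the lower bounds are in the Appendix.

## 2. Problem statement

There are $m$ links with capacities $b>0$ and $n$ users. The routing matrix $C\in\{0,1\}^{m\times n}$ has no zero rows or columns. Its column $C_k$ is the route of user $k$. Put
$$\ell_k=\|C_k\|_1,\qquad \nu=\sum_k\ell_k,\qquad B=\|b\|_1 .$$
Unmarked norms are Euclidean, and $\mathbf 1$ is the vector of ones.

Rates lie in $[0,X]$. Each utility $u_k$ is concave, upper semicontinuous and finite on $(0,X]$, so $\ln x$ is allowed. The problem is
$$U^*=\max\Big\{U(x)=\sum_k u_k(x_k):\ Cx\le b,\ x\in[0,X]^n\Big\}.$$

Let $f_k(p)=\max_x\{u_k(x)-px\}$, and let the *reaction* $x_k(p)$ be a fixed maximizer. Then $-x_k(p)\in\partial f_k(p)$, the function $x_k$ is nonincreasing, and
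$$f_k(q)-f_k(p)=-\int_p^q x_k(s)\,ds,\qquad u_k(x)=\inf_{p\in\mathbb R}\{f_k(p)+px\}.\tag{1}$$
The dual function is $\varphi(\lambda)=\langle b,\lambda\rangle+\sum_k f_k(\langle C_k,\lambda\rangle)$, and $\min_{\lambda\ge0}\varphi=U^*$. As in [3], we assume that some minimizer satisfies $\|\lambda^*\|\le R$. We write
$$\Lambda=\{\lambda\ge0:\|\lambda\|\le2R\},\qquad D(\lambda)=\varphi(\lambda)-U^* .$$

### 2.1. The packet oracle

A mechanism knows $C,b,R,X$ and the horizon $T$. It posts prices $\lambda(t)\ge0$ that depend on the past and on its own randomness.

User $k$ has an independent unit-intensity Poisson process on $[0,T]\times[0,X]$. It sends a packet at time $t$ if this process has a point $(t,h)$ with $h\le x_k(\langle C_k,\lambda(t)\rangle)$. Thus it sends packets with intensity equal to its rate. A packet shows $k$ and the current rate of user $k$. Uniform sampling would correspond to equal intensities for all users.

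At time $T$ each user adopts a rate $\hat x_k$, by a rule that may depend on the whole history and on its own utility. This covers the averaging of reactions used in [3].

### 2.2. Accuracy

We measure the error by
$$\mathcal E(\hat x)=U^*-U(\hat x)+2R\|[C\hat x-b]_+\| .$$
Duality gives $U(\hat x)\le U^*+R\|[C\hat x-b]_+\|$, and hence
$$\mathcal E(\hat x)\ge R\|[C\hat x-b]_+\|\ge0.\tag{2}$$
So $\mathcal E\le\varepsilon$ implies the two accuracy conditions of [3], namely $U^*-U(\hat x)\le\varepsilon$ and $\|[C\hat x-b]_+\|\le\varepsilon/R$. Conversely, these conditions imply $\mathcal E\le3\varepsilon$. We will also use the identity $\max_{\lambda\in\Lambda}\langle\lambda,y\rangle=2R\|[y]_+\|$.

## 3. Packet counting method

We begin with the standard virtual queue rule [5], [7], as a baseline.

**Algorithm 1.** Put $\lambda(0)=0$ and $s=2R/\sqrt{BT}$.

1. Link $j$ raises its price by $s$ at each packet that crosses it.
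2. Between packets, it lowers its price at speed $sb_j$ while the price is positive.
3. Each user adopts the time average $\hat x_k$ of its rates.

### 3.1. Distributed method

A link uses only the arrival times of its own packets. It needs neither the senders, nor their rates, nor their number.

### 3.2. Convergence rate estimate

**Theorem 1.** *If $BT\ge16m$, Algorithm 1 gives $\mathbb E\,\mathcal E(\hat x)\le8R\sqrt{B/T}$.*

**Proof.** Let $x(t)$ be the vector of rates and $N(t)$ the vector of link counts. Put $Z(t)=N(t)-\int_0^tCx$ and $Q=\mathbb E\|C\hat x\|_1$. Then $Z$ is a martingale and $\mathbb E\|Z(T)\|^2=\mathbb E\|N(T)\|_1=TQ$.

Following the changes of $\|\lambda(t)-\lambda\|^2/(2s)$, we obtain for every $\lambda\in\Lambda$
$$\int_0^T\langle b-Cx(t),\lambda(t)-\lambda\rangle\,dt\le\frac{2R^2}{s}+\frac s2\|N(T)\|_1+\int_0^T\langle\lambda(t-)-\lambda,dZ\rangle .$$
Moreover, $\langle b-Cx(t),\lambda(t)\rangle=\varphi(\lambda(t))-U(x(t))\ge U^*-U(x(t))$. Maximize over $\lambda$, use the concavity of $U$, and take expectations:
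$$\mathbb E\,\mathcal E\le\frac{2R^2}{sT}+\frac{sQ}2+2R\sqrt{\frac QT}\le2R\sqrt{\frac BT}\Big(1+\frac QB\Big).$$
By (2), $Q\le B+\sqrt m\,\mathbb E\,\mathcal E/R$. Therefore $\mathbb E\,\mathcal E\le4R\sqrt{B/T}+\frac12\mathbb E\,\mathcal E$. ∎

## 4. Rate splitting method

For a threshold $\theta>0$, split each reaction into two nonincreasing functions:
$$x_k=v_k+w_k,\qquad v_k=\min\{x_k,\theta\},\qquad w_k=[x_k-\theta]_+ .$$
If prices are held for a time somewhat longer than $1/\theta$, almost every user with $w_k>0$ sends a packet and so reveals $w_k$ exactly. The part $v_k$ cannot be read in this way, but it is at most $\theta$, so sampling it creates little noise. We build a piecewise linear model of the $w_k$ from a few long observations, and treat the $v_k$ by a stochastic method that changes prices often.

Let $\kappa=1+\lceil\log_2\nu\rceil$. Let $J\ge1$ be the least integer with $2^{J-1}\ge\nu XT$, and put $h_i=2^{1-i}R$ for $0\le i\le J$.

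The method runs in phases. A phase has reference prices $\bar\lambda\in\Lambda$ and a time scale $\tau\le T$. Its other parameters are
$$\theta=\frac\kappa\tau,\quad \tau_i=\tau\min\{1,2^{(\kappa-i)/2}\},\quad M=n\kappa^2,\quad \Delta=\frac1{n\theta},\quad \sigma=\theta\sqrt{2n\nu},\quad \gamma=\frac{2R}{\sigma\sqrt M}.$$

For user $k$ put $\bar p_k=\langle C_k,\bar\lambda\rangle$ and $q^\pm_{k,i}=\langle C_k,[\bar\lambda\pm h_i\mathbf 1]_+\rangle$. We have $q^-_{k,0}=0$, and $\langle C_k,\lambda\rangle\le q^+_{k,0}$ for all $\lambda\in\Lambda$. These points cut $[0,q^+_{k,0}]$ into open *cells*, some of which may be empty:

- For $1\le i\le J$, the cell $(i,\pm)$ lies between $q^\pm_{k,i}$ and $q^\pm_{k,i-1}$. Its *node* is $q^\pm_{k,i}$.
- The central cell is $(q^-_{k,J},q^+_{k,J})$. Its node is $q^+_{k,J}$.

**Algorithm 2 (one phase).** Input: $\bar\lambda,\tau$.

1. For $i=0,\dots,J$ and both signs, hold the prices $[\bar\lambda\pm h_i\mathbf 1]_+$ for time $\tau_i$. Record $\tilde w^\pm_{k,i}=w_k(q^\pm_{k,i})$ if user $k$ sends a packet during this time, and $\tilde w^\pm_{k,i}=0$ otherwise.
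2. On each cell, let $W_k$ be the largest record of user $k$ made at a route price not below the node of that cell. This is a nonincreasing step function. Extend it to $\mathbb R$ by its two extreme values, and define the convex function
$$H(\lambda)=\langle b,\lambda\rangle-\sum_k\int_0^{\langle C_k,\lambda\rangle}W_k(q)\,dq .$$
3. Put $z^1=0$. For $t=1,\dots,M$:
   - Compute $\lambda^t=\arg\min_{\lambda\in\Lambda}\{H(\lambda)+\|\lambda-z^t\|^2/(2\gamma)\}$ and $p^t_k=\langle C_k,\lambda^t\rangle$. The optimality conditions give numbers $\omega^t_k$ between the one-sided limits of $W_k$ at $p^t_k$ such that
$$\gamma\langle b-C\omega^t,\lambda^t-\lambda\rangle\le\langle z^t-\lambda^t,\lambda^t-\lambda\rangle\quad\text{for all }\lambda\in\Lambda.\tag{3}$$
   - Hold $\lambda^t$ for time $\Delta$. Let $g^t$ be the sum of $\Delta^{-1}\min\{1,\theta/x\}\,C_k$ over the packets $(k,x)$ received.
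   - Put $z^{t+1}=\lambda^t+\gamma g^t$.
4. With $y^t_k=v_k(p^t_k)+\omega^t_k$ and $\bar y=\frac1M\sum_ty^t$, return
$$\bar\lambda^+=\frac12\Big(\bar\lambda+\frac1M\sum_t\lambda^t\Big),\qquad \hat x_k=\max\{\bar y_k,\ x_k(q^+_{k,0})\}.$$

Step 1 lasts at most $2\tau(\kappa+3.42)\le9\kappa\tau$, and step 3 lasts $\kappa\tau$.

**Algorithm 3 (rate splitting).** Put $\bar\tau=T/(30\kappa)$ and $\bar\lambda=0$. For $j=1,\dots,J$, run Algorithm 2 with $\tau=(2/3)^{J-j}\bar\tau$ and replace $\bar\lambda$ by $\bar\lambda^+$. Return the output of the last phase.

The total time is at most $10\kappa\cdot3\bar\tau=T$.

### 4.1. Distribution of the computations

Like the ellipsoid method in [3], Algorithm 3 uses a centre. The centre stores $O(J)$ numbers per user and solves $Jn\kappa^2$ explicit convex problems. It does not learn $\hat x$. User $k$ averages its own values $v_k(p^t_k)$, receives the single number $\frac1M\sum_t\omega^t_k$, and forms $\hat x_k$ itself.

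### 4.2. Convergence rate estimate

Fix a phase. All expectations in the three lemmas below are conditional on the preceding phases. Let $\delta^\pm_{k,i}=w_k(q^\pm_{k,i})-\tilde w^\pm_{k,i}\ge0$ be the amount missed in step 1, and put
$$\eta_k=\ell_k\Big(h_JX+\sum_{i=0}^Jh_i(\delta^+_{k,i}+\delta^-_{k,i})\Big),\qquad\eta=\sum_k\eta_k .$$
Step 3 approximately minimizes the convex model
$$\Phi(\lambda)=\langle b,\lambda\rangle+\sum_kF_k(\langle C_k,\lambda\rangle),\qquad F_k(p)=f_k(\bar p_k)-\int_{\bar p_k}^p(v_k+W_k)(q)\,dq .$$
This model need not be close to $\varphi$. The first lemma shows that it is nevertheless good enough for a half step.

**Lemma 1.** *We have $\mathbb E\eta\le10R/\tau$. For every $k$ and every $p\in[0,q^+_{k,0}]$,*
$$2f_k\Big(\frac{\bar p_k+p}2\Big)-f_k(\bar p_k)-\eta_k\ \le\ F_k(p)\ \le\ f_k(p)+\eta_k.\tag{4}$$

**Lemma 2.** *The residual $\rho=\max_{\lambda\in\Lambda}\frac1M\sum_t\langle b-Cy^t,\lambda^t-\lambda\rangle$ satisfies $\mathbb E\rho\le6R\sqrt\nu/\tau$.*

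**Lemma 3.** *For every outcome,*
$$D(\bar\lambda^+)\le\tfrac12D(\bar\lambda)+\eta+\tfrac12\rho,\qquad\mathcal E(\hat x)\le D(\bar\lambda)+3\eta+\rho .$$

The three lemmas are proved in the Appendix.

**Theorem 2.** *For every network, all concave utilities as in Section 2, and every $T>0$, the output of Algorithm 3 satisfies*
$$\max\{\mathbb E\,\mathcal E(\hat x),\ \mathbb E D(\bar\lambda^+)\}\le3500\,\frac{R\sqrt\nu\,(1+\lceil\log_2\nu\rceil)}{T}.$$

**Proof.** Let $D_j$ be the expected dual gap after phase $j$, and let $\tau^{(j)}$ be the time scale of that phase. The subgradient inequality at $0$ gives $D_0\le\langle Cx(0),\lambda^*\rangle\le\nu XR$. By Lemmas 1–3,
$$D_j\le\tfrac12D_{j-1}+13R\sqrt\nu/\tau^{(j)} .$$
Since $\tau^{(j-1)}=\frac23\tau^{(j)}$ and $\sum_{i\ge0}(3/4)^i=4$, it follows that
$$D_j\le2^{-j}\nu XR+52R\sqrt\nu/\tau^{(j)} .$$
By the choice of $J$, we have $2^{1-J}\nu XR\le R/T\le R\sqrt\nu/\bar\tau$. Hence $D_J\le53R\sqrt\nu/\bar\tau$ and $D_{J-1}\le79R\sqrt\nu/\bar\tau$. The second inequality of Lemma 3, applied to the last phase, gives
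$$\mathbb E\,\mathcal E(\hat x)\le(79+30+6)R\sqrt\nu/\bar\tau=3450\,\kappa R\sqrt\nu/T .\qquad∎$$

**Remark.** The bound involves neither $X$, nor $b$, nor any smoothness constant, and it has no factor $\ln(1/\varepsilon)$. For comparison, hold prices for time $\tau$ and give each user that is heard the weight $x_k/(1-e^{-x_k\tau})$. This estimates $\nabla\varphi$ without bias and with variance at most $\nu/\tau^2$. A cutting-plane method would repeat such a measurement on the order of $m\ln(1/\varepsilon)$ times. An accelerated stochastic method [17] with these estimates gives time of order $\varepsilon^{-5/4}$, and only for strongly concave utilities.

## 5. Lower bounds

We take capacities proportional to the numbers of users of the links.

**Theorem 3.** *Let $b=\beta C\mathbf 1$ with $0<\beta\le X/3$, so that $B=\beta\nu$. Put $r=\lceil1/(\beta T)\rceil$, and suppose that each column of $C$ occurs at least $2r$ times.*

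*(a) For every mechanism there are concave utilities and reactions, with a dual solution of norm at most $R$, for which*
$$\mathbb E\,\mathcal E(\hat x)\ge\frac R{140}\min\Big\{\sqrt{\frac BT},\ \frac{\sqrt\nu}T\Big\}.$$

*(b) For every $\mu>0$ and all $T\ge T_0(C,\beta,R,X,\mu)$, the utilities in (a) can be taken $\mu$-strongly concave.*

*(c) If packets show their senders but not their rates, the minimum in (a) can be replaced by $\sqrt{B/T}$.*

The proof is in the Appendix.

For $T\ge1/\beta$, two users per route suffice, and Theorem 2 is optimal up to the factor $\kappa$ for every such routing matrix. For $16m/B\le T\le1/\beta$, Algorithm 1 is optimal up to a constant under the hypothesis of Theorem 3. The change of regime occurs when a typical user has sent one packet. Some condition on $C$ is necessary: if $C$ is the identity matrix, each user can solve its own problem with no observations.

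## 6. Conclusion

When users are heard in proportion to their rates, high accuracy $\varepsilon$ requires time of order $R\sqrt\nu/\varepsilon$, up to a factor $\ln(2\nu)$. Strong concavity does not shorten this time. The rate field of the packet is what improves the exponent from $2$ to $1$.

Three questions remain open. We do not know whether the logarithm is necessary. We do not know whether links can reach the order $1/T$ without a centre. Finally, the trial prices of Algorithm 2 may overload links for a while, and we have not treated mechanisms that must avoid this.

## APPENDIX

### Proof of Lemma 1

A user with rate $x$ sends no packet during time $\tau_i$ with probability $e^{-x\tau_i}$. Therefore
$$\mathbb E\delta^\pm_{k,i}\le\sup_x\,[x-\theta]_+e^{-x\tau_i}\le e^{-\theta\tau_i}/\tau_i .$$
We bound three contributions to $\mathbb E\eta$, using $2^\kappa\ge2\nu$.

- The term with $X$ contributes $\nu h_JX\le R/T\le R/\tau$.
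- The indices $i\le\kappa$ contribute at most $2\nu\cdot4R\cdot e^{-\kappa}/\tau\le4R/\tau$.
- The indices $i>\kappa$ contribute at most $2\nu\sum_{i>\kappa}h_i/\tau_i\le4\nu2^{-\kappa}(R/\tau)\sum_{j\ge1}2^{-j/2}\le5R/\tau$.

This proves the first claim.

For (4), fix a user and omit the index $k$. The distances $s^\pm_i=|q^\pm_i-\bar p|$ are
$$s^+_i=h_i\ell,\qquad s^-_i=\sum_{j\text{ on the route}}\min\{\bar\lambda_j,h_i\}.$$
Hence $s^\pm_i\le h_i\ell$ and $s^\pm_{i-1}\le2s^\pm_i$. In particular, the cell $(i,\pm)$ has length at most $h_i\ell$.

Let $q$ belong to this cell, and put $q'=(\bar p+q)/2$. By the inequality $s^\pm_{i-1}\le2s^\pm_i$, the node $q_i^\pm$ lies between $q'$ and $q$. Also, since $w$ is nonincreasing and no record exceeds the true value,
$$w(q^\pm_i)-\delta^\pm_i\le W(q)\le w(q^\pm_i).$$
These two facts give
$$w(q)-\delta^+_i\le W(q)\le w(q')\quad\text{on the cell }(i,+),$$
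$$w(q')-\delta^-_i\le W(q)\le w(q)\quad\text{on the cell }(i,-).\tag{5}$$

By (1) and a change of variable,
$$F(p)-f(p)=\int_{\bar p}^p\big(w(q)-W(q)\big)\,dq,$$
$$2f\Big(\frac{\bar p+p}2\Big)-f(\bar p)-F(p)=\int_{\bar p}^p\big(v(q)-v(q')\big)\,dq+\int_{\bar p}^p\big(W(q)-w(q')\big)\,dq .$$
The integral involving $v$ is nonpositive for either sign of $p-\bar p$, because $v$ is nonincreasing. Consider either of the other two oriented integrals. By (5), the cell $(i,\pm)$ contributes at most $h_i\ell\delta^\pm_i$ to it. The central cell contributes at most $h_J\ell X$. Both left-hand sides are therefore at most $\eta_k$. ∎

### Proof of Lemma 2

Write $v^t_k=v_k(p^t_k)$ and $\xi^t=g^t-Cv^t$. Given the past, the packet counts in step $t$ are independent Poisson variables with means $x_k\Delta$, where $x_k=x_k(p^t_k)$. Each packet of user $k$ has weight $v^t_k/(x_k\Delta)$. So $\xi^t$ has conditional mean zero, and its conditional second moment is
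$$\frac1\Delta\sum_{k:\,x_k>0}\ell_k\frac{(v^t_k)^2}{x_k}\le\frac{\theta\nu}\Delta=\frac{\sigma^2}2 .$$
Also $\|Cv^t\|^2\le\theta^2\big(\sum_k\sqrt{\ell_k}\big)^2\le\sigma^2/2$. Thus $\mathbb E\|g^t\|^2\le\sigma^2$.

For $\lambda\in\Lambda$, inequality (3) and the definition of $z^{t+1}$ give
$$2\gamma\langle b-C\omega^t,\lambda^t-\lambda\rangle\le\|z^t-\lambda\|^2-\|\lambda^t-\lambda\|^2,$$
$$-2\gamma\langle g^t,\lambda^t-\lambda\rangle=\|\lambda^t-\lambda\|^2-\|z^{t+1}-\lambda\|^2+\gamma^2\|g^t\|^2 .$$
Add these relations, sum over $t$, and use $b-Cy^t=b-C\omega^t-g^t+\xi^t$. We obtain
$$M\rho\le\frac{2R^2}\gamma+\frac\gamma2\sum_t\|g^t\|^2+\sum_t\langle\xi^t,\lambda^t\rangle+2R\Big\|\sum_t\xi^t\Big\| .$$
The third term has mean zero, and the fourth has mean at most $2R\sigma\sqrt M$. Hence
$$\mathbb E\rho\le4R\sigma/\sqrt M=4\sqrt2\,R\sqrt\nu/\tau .\qquad∎$$

### Proof of Lemma 3

Summing (4) over the users gives, for $\lambda\in\Lambda$,
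$$2\varphi\Big(\frac{\bar\lambda+\lambda}2\Big)-\varphi(\bar\lambda)-\eta\le\Phi(\lambda)\le\varphi(\lambda)+\eta.\tag{6}$$
The number $-y^t_k$ is a subgradient of $F_k$ at $p^t_k$, so $b-Cy^t$ is a subgradient of $\Phi$ at $\lambda^t$. Consequently
$$\Phi\Big(\frac1M\sum_t\lambda^t\Big)\le\frac1M\sum_t\Phi(\lambda^t)\le\Phi(\lambda^*)+\rho\le U^*+\eta+\rho .$$
Together with the left inequality in (6), this proves the bound on $D(\bar\lambda^+)$.

Next, $\tilde w^+_{k,0}\le\omega^t_k\le w_k(0)$ and $v_k(q^+_{k,0})\le v_k(p^t_k)\le v_k(0)$. Therefore
$$x_k(q^+_{k,0})\le\hat x_k\le x_k(0),\qquad0\le\hat x_k-\bar y_k\le\delta^+_{k,0}.\tag{7}$$
By (7), the convex function $q\mapsto f_k(q)+q\hat x_k$ has a nonpositive subgradient at $0$ and a nonnegative one at $q^+_{k,0}$. It thus attains its minimum at some $q\in[0,q^+_{k,0}]$, and by (1) this minimum equals $u_k(\hat x_k)$. Using $\hat x_k\ge\bar y_k$, then (4), then the subgradient inequality for $F_k$, we get
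$$u_k(\hat x_k)\ge F_k(q)+q\bar y_k-\eta_k\ge\frac1M\sum_t\big(F_k(p^t_k)+p^t_ky^t_k\big)-\eta_k .$$
Summing over $k$ gives
$$U(\hat x)+\eta\ge\frac1M\sum_t\Phi(\lambda^t)-\frac1M\sum_t\langle b-Cy^t,\lambda^t\rangle .$$

By (6), $\Phi(\lambda^t)\ge U^*-D(\bar\lambda)-\eta$. By the definition of $\rho$, the last average equals $\rho-2R\|[C\bar y-b]_+\|$. Hence
$$U^*-U(\hat x)+2R\|[C\bar y-b]_+\|\le D(\bar\lambda)+2\eta+\rho .$$
Finally, (7) and $h_0=2R$ give $2R\|C(\hat x-\bar y)\|\le\sum_kh_0\ell_k\delta^+_{k,0}\le\eta$. This proves the bound on $\mathcal E(\hat x)$. ∎

### Proof of Theorem 3

**Construction.** Divide the users of each route into groups $S$ with $2r\le|S|<4r$. In each group call $r$ users *slow* and the others *flexible*. Let $d_j\ge1$ be the number of groups that use link $j$, and put $d=\sum_jd_j\ge\nu/(4r)$. Set
$$\lambda^\circ_j=\frac R2\sqrt{d_j/d},\qquad p^\circ_k=\langle C_k,\lambda^\circ\rangle>0 .$$

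Each group receives an independent uniform type $\zeta_S\in\{1,2\}$. Its slow users have the cap $a_k=a+c\zeta_S$, where $a\ge0$ and $c>0$ will be chosen with $a+2c\le\beta$. The utilities are
$$u_k(x)=p^\circ_kx-p^\circ_k|x-a_k|\quad\text{(slow)},\qquad u_k(x)=p^\circ_kx\quad\text{(flexible)}.$$
A slow user reacts with $a_k$ at route prices in $[0,2p^\circ_k]$, and with $0$ at higher prices. The reactions of flexible users are fixed independently of the types.

Give the slow users their caps, and divide the remainder of $\beta|S|$ equally among the flexible users of $S$. The flexible rates then lie in $[\beta,2\beta]$, and $Cx=b$. The utility of this allocation is $\langle\lambda^\circ,b\rangle=\varphi(\lambda^\circ)$. So it is optimal, and $\lambda^\circ$ is a dual solution of norm $R/2$.

Since $2R\|[y]_+\|-\langle\lambda^\circ,y\rangle\ge\sum_j\lambda^\circ_j|y_j|$ for every $y$, every allocation satisfies
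$$\mathcal E(\hat x)\ge\sum_j\lambda^\circ_j\Big(\sum_{k\text{ slow}}C_{jk}|\hat x_k-a_k|+|(C\hat x-b)_j|\Big)\ge\sum_j\lambda^\circ_j\Big|\sum_{k\text{ slow}}C_{jk}a_k+\sum_{k\text{ flexible}}C_{jk}\hat x_k-b_j\Big|.\tag{8}$$
The utilities of flexible users are fixed, so their final rates are functions of the history alone.

**Hidden groups.** In each case below we define a random set of *hidden* groups. It is independent of the types and contains each group with probability at least $e^{-1/2}$. Given the remaining randomness and the types of the other groups, the history will not depend on the hidden types.

Let $n_j\le d_j$ be the number of hidden groups on link $j$. Under this conditioning, the last absolute value in (8) has the form $\frac{rc}2|Y-y|$, where $Y$ is a sum of $n_j$ independent uniform signs and $y$ is a constant. By symmetry and Hölder's inequality,
$$\mathbb E|Y-y|\ge\mathbb E|Y|\ge\sqrt{n_j/3},$$
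because $\mathbb EY^2=n_j$ and $\mathbb EY^4\le3n_j^2$. Also $\mathbb E\sqrt{n_j}\ge\mathbb En_j/\sqrt{d_j}\ge e^{-1/2}\sqrt{d_j}$. Therefore
$$\mathbb E\,\mathcal E\ge\frac{rc}6\sum_j\lambda^\circ_j\sqrt{d_j}=\frac{rcR\sqrt d}{12}\ge\frac{cR\sqrt{r\nu}}{24}.\tag{9}$$
This is an average over the types, so it holds for at least one fixed choice of them.

**(a)** Take $a=0$ and $c=1/(4rT)\le\beta/4$. Call a group hidden if the Poisson processes of its slow users have no points in $[0,T]\times[0,2c]$. This has probability $e^{-2crT}=e^{-1/2}$. The slow users of a hidden group send nothing, whatever the prices and the type.

By (9), $\mathbb E\,\mathcal E\ge R\sqrt{\nu/r}/(96T)$. If $\beta T\ge1$, then $r=1$. Otherwise $r\le2/(\beta T)$, and the bound is at least $R\sqrt{B/T}/(96\sqrt2)$. Both cases give (a).

**(b)** For large $T$ we have $r=1$ and $c=1/(4T)$. Modify the instance from (a) as follows. Subtract $\frac\mu2(x-a_k)^2$ from each slow utility. Subtract $\frac\mu2(x-x^0_k)^2$ from each flexible utility, where $x^0_k=\beta|S|/(|S|-1)\in(0,X)$.

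Slow rates remain at most $2c$ at all nonnegative prices, so the hidden groups keep their properties. The value $U(\hat x)$ can only decrease. The allocation constructed above loses at most $2\mu nc^2$. Hence the bound $R\sqrt\nu/(96T)$ decreases by only $O(T^{-2})$, and it exceeds $R\sqrt\nu/(140T)$ for large $T$.

It remains to find a dual solution of norm at most $R$. Every route has a flexible user, so the system
$$\frac1\mu\sum_{k\text{ flexible}}C_kC_k^{\mathsf T}\psi=\sum_{k\text{ slow}}a_kC_k$$
has a solution $\psi=O(c)$, uniformly in the types. For large $T$, the vector $\lambda^\circ+\psi$ is positive and has norm at most $R$. At these prices the slow users choose their caps, and the flexible users choose $x^0_k-\langle C_k,\psi\rangle/\mu\in(0,X)$. The resulting load equals $b$, so $\lambda^\circ+\psi$ is a dual solution.

**(c)** By (a), it suffices to treat $\beta T\ge1$, when $r=1$. Take $a=\beta/4$ and $c=\frac14\sqrt{\beta/T}\le\beta/4$.

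The packets of a slow user are the points of a Poisson process of intensity $a+c\zeta_S$ that occur while its route price is at most $2p^\circ_k$. Let $P_1,P_2$ be the two possible laws of this process on $[0,T]$. Their Hellinger affinity is $\exp\big(-T(\sqrt{a+2c}-\sqrt{a+c})^2/2\big)$. The square of their total variation distance is therefore at most
$$T\big(\sqrt{a+2c}-\sqrt{a+c}\big)^2\le Tc^2/(4a)=1/16 .$$
So $P_\zeta=\frac34P+\frac14P'_\zeta$, where the law $P$ does not depend on $\zeta$.

Call a group hidden if its process is drawn from $P$, which happens with probability $\frac34>e^{-1/2}$. Packets carry no rates, so the history does not depend on the hidden types. Now (9) gives $\mathbb E\,\mathcal E\ge R\sqrt{B/T}/96$. ∎

## References

1. Kelly F.P., Maulloo A.K., Tan D.K.H. Rate control for communication networks: shadow prices, proportional fairness and stability // J. Oper. Res. Soc. 1998. Vol. 49.
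2. Rokhlin D.B. Resource allocation in communication networks with large number of users: the stochastic gradient descent method // arXiv:1905.04382.
3. Vorontsova E.A., Gasnikov A.V., Dvurechensky P.E., Ivanova A.S., Pasechnyuk D.A. Numerical methods for the resource allocation problem in a computer network // arXiv:1909.13321.
4. Lan G., Zhou Y. Random gradient extrapolation for distributed and stochastic optimization // SIAM J. Optim. 2018. Vol. 28.
5. Low S.H., Lapsley D.E. Optimization flow control. I: Basic algorithm and convergence // IEEE/ACM Trans. Netw. 1999. Vol. 7.
6. Zhang J., Zheng D., Chiang M. The impact of stochastic noisy feedback on distributed network utility maximization // IEEE Trans. Inform. Theory. 2008. Vol. 54.
7. Neely M.J. Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool, 2010.
8. Dong S., Jiang H., Lee Y.T., Padmanabhan S., Ye G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity // arXiv:2208.03811.
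9. Gladin E. Dimension-adaptive accuracy certificates for convex optimization // arXiv:2610.11448.
10. Arjevani Y., Daniely A., Jegelka S., Lin H. On the complexity of minimizing convex finite sums without using the indices of the individual functions // arXiv:2002.03273.
11. Stoica I., Shenker S., Zhang H. Core-stateless fair queueing // Proc. ACM SIGCOMM. 1998.
12. Estan C., Varghese G. New directions in traffic measurement and accounting: focusing on the elephants, ignoring the mice // ACM Trans. Comput. Syst. 2003. Vol. 21.
13. Hochbaum D.S., Shanthikumar J.G. Convex separable optimization is not much harder than linear optimization // J. ACM. 1990. Vol. 37.
14. Adil D., Kyng R., Peng R., Sachdeva S. Iterative refinement for $\ell_p$-norm regression // Proc. SODA. 2019.
15. Duchi J., Singer Y. Efficient online and batch learning using forward backward splitting // J. Mach. Learn. Res. 2009. Vol. 10.
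16. Nemirovski A., Onn S., Rothblum U.G. Accuracy certificates for computational problems with convex structure // Math. Oper. Res. 2010. Vol. 35.
17. Lan G. An optimal method for stochastic composite optimization // Math. Program. 2012. Vol. 133.
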